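\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{informaltheorem}[theorem]{Informal Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{Convergence of Long-Horizon Metagradient Descent\\
for Tanh Networks Trained on Noisy Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Metagradient descent tunes the weights of training examples by differentiating
a target objective through training. We prove optimization guarantees for it in
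neural networks that can have far more parameters than distinct examples. We
consider equal-width tanh networks trained by full-batch gradient descent, where
each source comparison occurs with both labels and each occurrence has its own
weight. For any depth, almost every initialization, and almost every pool of at
least $24N$ comparisons, where $N$ counts neurons and input coordinates, we show
two things. First, in long enough runs with small, stable steps, dataweighting
has no spurious local minima: a local minimum in the weights is a local minimum
of the target objective over all network parameters. Second, a damped and
explicitly initialized form of segmented metagradient descent follows gradient
flow on a given analytic target objective to any accuracy, over any finite time.
With one hidden layer, fixed output weights and Gaussian inputs, it matches
direct training in polynomial time, using $\widetilde O(m+d)$ examples for $md$
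parameters, provided direct training keeps the neurons well scaled and
separated. The horizon is essential. Near a nondegenerate minimum, with $n$
linearly independent example gradients and $P$ parameters, greedy single-step
methods remove at most about an $n/P$ fraction of the excess loss on average,
however long they run.
\end{abstract}

\section{Introduction}

Specialized models are often built from a noisy pool of general data and a small
description of the desired behavior, such as a curated validation set.
\emph{Dataweighting} connects the two by giving each training example a weight,
chosen so that the trained model scores well on the target. Driss et
al.~\cite{DFA26} show that this works at scale for neural reward models. They run
gradient descent on the weights, with exact derivatives taken through long
segments of training, and they report that performance drops sharply when the
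segments shrink to single steps. Their theory concerns linear regression and
assumes an oracle that returns the best subset of examples. It leaves open
whether the optimization can be carried out.

There is a basic reason for doubt. At any moment, $n$ examples can push the $P$
parameters of a model in only $n$ directions, and typically $n\ll P$. In linear
models this restriction is permanent, and it underlies the known results that
reweighting does not change what overparameterized models learn~\cite{ZDKR23}.
General results on bilevel optimization guarantee only that the metagradient
becomes small. That can happen simply because the target gradient points in a
direction that no example covers. This leads to our question:
\begin{center}
\emph{Can metagradient descent on the dataweights of a neural network optimize
the target objective\\ as well as gradient descent on all of its parameters?}
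\end{center}

\paragraph{Contributions.}
We give a positive answer for tanh networks and noisy labels, and we show that it
depends on the horizon. Throughout, training is full-batch gradient descent,
every comparison in the source pool occurs with both labels, and weights are
assigned per occurrence. We assume no relationship between the source labels and
the target.
\begin{enumerate}
\item \textbf{No spurious local minima.}
Take an equal-width network of any depth with $N$ neurons and input coordinates,
a generic initialization, and a generic pool of $n\ge12N$ comparisons. In long
enough runs with small, stable steps, every local minimum of the dataweighting
problem is a local minimum of the target objective. Every interior critical point
with a nonzero target gradient is a strict saddle.
\item \textbf{Convergence at any depth.}
For a generic initialization and $n\ge24N$ generic comparisons, segmented
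metagradient descent with a damping term and explicit initial weights follows
gradient flow on an analytic target objective over any finite time. The network
need not stay near its initialization.
\item \textbf{Polynomial time for one hidden layer.}
For $m$ neurons with fixed output weights and $d$-dimensional Gaussian inputs,
the same algorithm matches direct training in polynomial time from
$\widetilde O(m+d)$ examples, as long as direct training keeps the neurons well
scaled and separated.
\item \textbf{Single-step metagradients fail.}
Near a nondegenerate minimum at which the example gradients are independent,
greedy single-step methods do no better than a linearized model, up to a
higher-order term, regardless of the number of steps.
\end{enumerate}
At fixed depth, with width equal to the input dimension, $N=\Theta(\sqrt P)$. In
that case the pool size in the first two results is optimal up to a constant.

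These results concern optimization, and they make no claim about generalization
from a finite target set. The proofs combine tools from geometric control
theory~\cite{AS04,Son95} with a new spanning theorem for the second-order
interactions between training examples. Section~\ref{sec:related} discusses
earlier work.

\section{Learning dataweights over long horizons}
\label{sec:method}

We first describe the dataweighting problem and then the algorithm that we
analyze.

\subsection{Problem statement}

The source pool consists of $n$ comparisons. A model with parameters
$\theta\in\R^P$ assigns comparison $i$ a smooth logit $f_i(\theta)$. The labels
are noisy: a fraction $q_i\in(0,1)$ of the votes prefer the first response and
the rest prefer the second. The values $q_i$ are otherwise arbitrary.

The training stream repeats the pool $T$ times, with one gradient step for each
repetition. As in the per-sample parameterization of~\cite{DFA26}, every row of
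the stream has its own weight. With $\sigma$ the logistic function, step $t$ is
\begin{equation}\label{eq:train}
\theta_{t+1}=\theta_t-\eta\nabla L^{w_t}(\theta_t),\qquad
L^{w_t}=-\sum_{i=1}^n\Big[w^+_{t,i}\,q_i\log\sigma(f_i)
+w^-_{t,i}\,(1-q_i)\log\sigma(-f_i)\Big].
\end{equation}
Write $\A(w,\theta_0,T)=\theta_T$. Given a target objective $L'$, the
dataweighting problem is
\begin{equation}\label{eq:problem}
\underset{w\in\R_{\ge0}^{2nT}}{\mathrm{minimize}}\quad
F(w):=L'(\A(w,\theta_0,T)).
\end{equation}

Put $X_i=\nabla f_i$, $\alpha_i^+=q_i\sigma(-f_i)$ and
$\alpha_i^-=(1-q_i)\sigma(f_i)$. Then \eqref{eq:train} reads
\begin{equation}\label{eq:control}
\theta_{t+1}=\theta_t+\eta\sum_iu_{t,i}X_i(\theta_t),\qquad
u_{t,i}=w^+_{t,i}\alpha_i^+(\theta_t)-w^-_{t,i}\alpha_i^-(\theta_t).
\end{equation}
We call the $u_{t,i}$ \emph{net weights}. Because both labels occur, nonnegative
dataweights can produce net weights of either sign.

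\subsection{Segmented metagradient descent}
\label{sec:algorithm}

\paragraph{The algorithm.}
A single integer $M$ sets the segment length $k$, the inner learning rate $\eta$,
the damping parameter $\lambda$ and the outer learning rate $\nu$:
\[
k=2nM,\qquad\eta=M^{-2},\qquad\lambda=M^{-3},\qquad\nu=M^2 .
\]
Starting from $\theta^{(0)}=\theta_0$, we do the following for segments
$j=0,\dots,K-1$.
\begin{itemize}
\item[(a)] \emph{Initialize the weights.} Split the segment into $n$ blocks. In
block $i$, let $u_t=e_i$ for $M$ steps and then $u_t=-e_i$ for $M$ steps. Realize
these net weights in one forward pass from $\theta^{(j)}$ by setting
$w^\pm_{t,l}=(2\pm u_{t,l})/(2\alpha_l^\pm(\theta_t))$.
\item[(b)] \emph{Take $I$ metagradient steps}
$w\gets[w-\nu\nabla_w\Psi_j(\A(w,\theta^{(j)},k))]_+$, where
\[
\Psi_j(\theta)=\lambda L'(\theta)+\tfrac12\|\theta-\theta^{(j)}\|^2 .
\]
\item[(c)] \emph{Advance} to $\theta^{(j+1)}=\A(w,\theta^{(j)},k)$.
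\end{itemize}
The final weights of all segments form one feasible point of \eqref{eq:problem}
with $T=Kk$. The model is trained only on source data, and the target enters only
through metagradients. Our procedure differs from the experiments
of~\cite{DFA26} in its initial weights, in its damping term, and in finishing
each segment before starting the next.

\paragraph{The benchmark.}
We compare with \emph{direct training}, meaning implicit gradient descent on $L'$
over all $P$ parameters:
\begin{equation}\label{eq:direct}
\theta^\circ_0=\theta_0,\qquad
\theta^\circ_{j+1}=\theta^\circ_j-\lambda\nabla L'(\theta^\circ_{j+1}).
\end{equation}
We take the solution within unit distance of $\theta_j^\circ$, which is unique
under our assumptions. As $M$ grows, direct training converges to gradient flow
on $L'$.

\section{Guarantees for reward models}
\label{sec:results}

This section gives the results and the ideas behind them.
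Appendix~\ref{app:theory} contains the formal statements and complete proofs.

\paragraph{Setting and intuition.}
Our deep model is a tanh network $r_\theta$ on $\R^d$ with $R$ hidden layers of
width $m$, all of whose parameters are trained. It has Bradley--Terry logits
$f_i=r_\theta(x_i)-r_\theta(x_i')$. We write $N=d+Rm$, so that $P$ is of order
$md+(R-1)m^2$.

Suppose we train briefly toward one label of comparison $i$, then of comparison
$j$, and then toward the opposite labels in the same order. The first-order
effects cancel. What remains is a displacement along the Lie bracket
\[
[X_i,X_j]=\nabla^2f_j\,\nabla f_i-\nabla^2f_i\,\nabla f_j .
\]
A single-step metagradient sees only the $n$ gradients. A long-horizon
metagradient can also see the $\binom n2$ brackets. Our main technical result,
Theorem~\ref{thm:span}, is that the gradients and brackets of $12N$ generic
comparisons span $\R^P$. It matters that \emph{first} brackets suffice, because
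these are the ones that appear in the second derivative of training.

\paragraph{Ruling out spurious minima.}
By continuity, weights that lead to a local minimum of $L'$ are a local minimum
of \eqref{eq:problem}. The best one can hope for is that there are no others.
\begin{informaltheorem}\label{inf:landscape}
In the deep model, let $n\ge12N$. For almost every initialization and pool, all
large $T$, and every target objective, the following holds at any weights $w$ for
which the early steps are small and the later steps are stable. If $w$ is a local
minimum of $F$, then the trained model is a local minimum of $L'$. If $L'$ is
twice continuously differentiable and $w>0$ is a second-order critical point of
$F$, then $\nabla L'=0$ at the trained model.
\end{informaltheorem}
The proof inserts small loops at the start of training, where the brackets are
known to span. The rest of training is locally invertible and carries the
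resulting displacement to the end. For this reason we need no genericity
assumption on the trained model.

\paragraph{Matching direct training.}
A benign landscape does not by itself give convergence, so we also analyze the
algorithm of Section~\ref{sec:algorithm}.
\begin{informaltheorem}\label{inf:converge}
(i) In the deep model, let $n\ge24N$ and fix an analytic $L'$. For almost every
initialization and pool, the algorithm with large enough $M$ and $I$ follows
gradient flow on $L'$ to any accuracy over any finite interval on which the flow
exists.

(ii) For one hidden layer with fixed output weights, Gaussian source inputs, and
label frequencies bounded away from $0$ and $1$, a pool of size
$\widetilde O(m+d)$ suffices with high probability to match $K$ steps of direct
training to accuracy $\varepsilon$. This requires $L'$ to have polynomially
bounded first and second derivatives, and direct training to keep the neurons
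well scaled and separated. The running time is polynomial in $m$, $d$, $K$ and
$\log(1/\varepsilon)$.
\end{informaltheorem}
The initial weights send the model out and back along each $X_i$. This barely
moves the endpoint of the segment, but it makes the derivative of that endpoint
with respect to the weights surjective. Metagradient descent then converges
linearly to the unconstrained minimizer of $\Psi_j$. That minimizer does not
depend on the source. Hence the brackets only have to span along one path that is
fixed before the pool is drawn.

\paragraph{Why single steps fail.}
From the same starting point, a one-step horizon can leave nearly all of the
excess loss in place.
\begin{informaltheorem}\label{inf:single}
Start near a nondegenerate local minimum of a smooth $L'$ at which the $n$
example gradients are linearly independent. If each step's weights are chosen
greedily for that step alone, and the iterates stay near the minimum, then on
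average over starting directions at least a $1-n/P-o(1)$ fraction of the initial
excess loss remains forever.
\end{informaltheorem}

\paragraph{Sharpness and scope.}
The rows of the first weight matrix move only within the span of the $2n$ inputs.
The guarantees for the deep model therefore fail when $n<d/2$, so $n=\Theta(\sqrt
P)$ is the right order for $m=d$ and fixed $R$. We do not obtain polynomial
running times for deep networks, and the polynomial for one hidden layer has high
degree. We also do not cover weights that are tied across repetitions or produced
by a parametric rule.

Our results suggest a caution. In this setting, a low value of the target
objective is no evidence that the source is relevant, since the algorithm reaches
the same model for any source labels. A statistical advantage over direct
training must then come from restricting the weights or from stopping their
optimization early.

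\section{Related work}
\label{sec:related}

\paragraph{Reweighting methods.}
Ren et al.~\cite{RZYU18} and Shu et al.~\cite{SXY19} learn weights from one-step
metagradients and prove stationarity guarantees. Engstrom et al.~\cite{EIC25}
make exact long-horizon metagradients practical, and Driss et al.~\cite{DFA26}
apply them in segments to reward models. Zhai et al.~\cite{ZDKR23} show that a
broad class of time-varying reweighting schemes gives essentially the unweighted
solution in linear models and very wide networks. Our setting differs from theirs
in having contradictory labels and more examples than neurons.

\paragraph{Bilevel optimization and the horizon.}
The closest theory is that of Das et al.~\cite{DPRM26}. They show that a one-step
horizon fails in a quadratic example, and they find the best horizon when the
training losses are strongly convex and the outer objective is assumed convex.
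Ivanova and Ablin~\cite{IA23} show that warm-started reweighting can collapse to
sparse weights, also for strongly convex losses. We need no convexity at either
level, and our benchmark is optimization over all parameters. The failure of
single steps in our setting also has a different cause, namely the directions
that only brackets can reach.

\paragraph{Lie brackets in training.}
Marcotte, Gribonval and Peyr\'e~\cite{MGP23} characterize conservation laws
through the Lie algebra generated by gradients over all possible datasets. Recent
work~\cite{Lost26} includes a local reachability result for continuous
reweighting of a fixed sample. Brackets have also been used to predict the effect
of the order of training domains~\cite{RPP25,Swe26}. We use them to study whether
gradient descent on the weights finds a good schedule.

\paragraph{Geometric control.}
Theorem~\ref{thm:landscape} is a discrete-time version of the index argument
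behind the Goh condition~\cite{AS96,AS04}. Trap-free landscapes are a familiar
theme in quantum control~\cite{RHR04}. Linearizing around a loop and then
improving the control by gradient descent is an idea of Sontag~\cite{Son95},
related to Coron's return method~\cite{Cor92}. Theorem~\ref{thm:converge} gives a
quantitative version, with a path-length argument in the style of~\cite{OS19}.
The spanning theorem relies on Ax's transcendence theorem~\cite{Ax71}.

\begin{thebibliography}{DPRM26}
\small
\bibitem[AS96]{AS96} A.~Agrachev and A.~Sarychev. Abnormal sub-Riemannian
geodesics: Morse index and rigidity. \emph{Ann. Inst. H. Poincar\'e C}, 13, 1996.
\bibitem[AS04]{AS04} A.~Agrachev and Y.~Sachkov. \emph{Control Theory from the
Geometric Viewpoint}. Springer, 2004.
\bibitem[Ax71]{Ax71} J.~Ax. On Schanuel's conjectures. \emph{Annals of
Mathematics}, 93, 1971.
\bibitem[Cor92]{Cor92} J.-M.~Coron. Global asymptotic stabilization for
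controllable systems without drift. \emph{Math. Control Signals Systems}, 5, 1992.
\bibitem[DFA+26]{DFA26} H.~Driss, E.~Frick, A.~N.~Angelopoulos, C.-J.~Hsieh,
Y.~Huh, T.~Zrnic, and A.~Ilyas. High-value training data from noisy, diverse
sources. arXiv:2610.30421, 2026.
\bibitem[DPRM26]{DPRM26} R.~Das, N.~Patel, M.~Razaviyayn, and V.~Mirrokni. Less
is more: Convergence benefits of fewer data weight updates over longer horizon.
arXiv:2602.19510, 2026.
\bibitem[EIC+25]{EIC25} L.~Engstrom, A.~Ilyas, B.~Chen, A.~Feldmann, W.~Moses,
and A.~Madry. Optimizing ML training with metagradient descent. arXiv preprint,
2025.
\bibitem[IA23]{IA23} A.~Ivanova and P.~Ablin. A challenge in reweighting data
with bilevel optimization. arXiv:2310.17386, 2023.
\bibitem[LiD26]{Lost26} \emph{Lost in discretization: Which conservation laws
survive gradient steps?} arXiv:2612.47272.
\bibitem[MGP23]{MGP23} S.~Marcotte, R.~Gribonval, and G.~Peyr\'e. Abide by the
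law and follow the flow: Conservation laws for gradient flows. \emph{NeurIPS},
2023.
\bibitem[OS19]{OS19} S.~Oymak and M.~Soltanolkotabi. Overparameterized nonlinear
learning: Gradient descent takes the shortest path? \emph{ICML}, 2019.
\bibitem[RHR04]{RHR04} H.~Rabitz, M.~Hsieh, and C.~Rosenthal. Quantum optimally
controlled transition landscapes. \emph{Science}, 303, 2004.
\bibitem[RPP25]{RPP25} A.~Rukhovich, A.~Podolskiy, and I.~Piontkovskaya. Commute
your domains: Trajectory optimality criterion for multi-domain learning. arXiv
preprint, 2025.
\bibitem[RZYU18]{RZYU18} M.~Ren, W.~Zeng, B.~Yang, and R.~Urtasun. Learning to
reweight examples for robust deep learning. \emph{ICML}, 2018.
\bibitem[Son95]{Son95} E.~D.~Sontag. Control of systems without drift via generic
loops. \emph{IEEE Trans. Automatic Control}, 40, 1995.
\bibitem[Swe26]{Swe26} J.~Sweeney. The geometry of sequential learning:
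Lie-bracket prediction of transfer order. arXiv:2606.24993, 2026.
\bibitem[SXY+19]{SXY19} J.~Shu, Q.~Xie, L.~Yi, Q.~Zhao, S.~Zhou, Z.~Xu, and
D.~Meng. Meta-Weight-Net: Learning an explicit mapping for sample weighting.
\emph{NeurIPS}, 2019.
\bibitem[Tro12]{Tro12} J.~A.~Tropp. User-friendly tail bounds for sums of random
matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem[ZDKR23]{ZDKR23} R.~Zhai, C.~Dan, Z.~Kolter, and P.~Ravikumar.
Understanding why generalized reweighting does not improve over ERM. \emph{ICLR},
2023.
\end{thebibliography}

\appendix
\section{Formal results and proofs}
\label{app:theory}

We first show that gradients and brackets span parameter space in our two
models. We then prove the optimization results for arbitrary smooth logits and
combine the two parts.

\subsection{Shared models and notation}

For $c\in\R^n$, write $X_c=\sum_ic_iX_i$ and $H_c=\sum_ic_i\nabla^2f_i$, so that
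$[X_i,X_j]=H_jX_i-H_iX_j$. Define $\gamma(\theta)\ge0$ by
\[
\gamma(\theta)^2=\min_{\|p\|=1}\Big(\sum_i\ip p{X_i(\theta)}^2
+\sum_{i,j}\ip p{[X_i,X_j](\theta)}^2\Big).
\]
Thus $\gamma>0$ exactly when the gradients and brackets span $\R^P$. Enlarging
the pool can only increase $\gamma$. Since Hessians are symmetric,
\begin{equation}\label{eq:pairing}
\ip p{[X_i,X_j]}=\ip{H_jp}{X_i}-\ip{H_ip}{X_j}.
\end{equation}
``Almost every'' refers to Lebesgue measure, and $m,d\ge2$ throughout.

\paragraph{The deep model.}
Let $h_0=x\in\R^d$. For $l=1,\dots,R$, let $z_l=W_lh_{l-1}+b_l\in\R^m$ and
$h_l=\tanh z_l$. The reward is $r_\theta(x)=a^\top h_R$, with
$\theta=(W_1,b_1,\dots,W_R,b_R,a)$, and $f_i=r_\theta(x_i)-r_\theta(x_i')$. Let
$\Theta$ be the set of parameters for which
\begin{itemize}
\item[(G1)] the rows of each $W_l$ are linearly independent over $\Q$;
\item[(G2)] at most one coordinate of $\theta$ is zero;
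\item[(G3)] the coranks of $W_2,\dots,W_R$ sum to at most one.
\end{itemize}
The complement of $\Theta$ is a countable union of submanifolds of codimension at
least two.

\paragraph{The shallow model.}
Here $\theta=(\omega_1,\dots,\omega_m)\in\R^{md}$ and
$f_i=\sum_la_l\tanh(\omega_l^\top x_i)$, with fixed $a_l=\pm1/m$. The inputs
$x_i\sim\mathcal N(0,I_d)$ are independent. One can think of $x_i$ as the
difference between the embeddings of two responses. For $\kappa\ge2$, call
$\theta$ \emph{$\kappa$-separated} if every $\|\omega_l\|$ lies in
$[1/\kappa,\kappa]$ and the cosine between any two distinct neurons is at most
$\frac12m^{-1/\kappa}$ in absolute value.

\subsection{Brackets span in deep networks}

The first lemma lets us treat the activations as free variables. We use the
following case of \cite[Theorem~3]{Ax71}. Let $y_1,\dots,y_s$ be real-analytic
functions on $\R^d$ such that no nontrivial rational combination of them is
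constant. Then the field generated over $\R$ by the $y_i$ and the $e^{y_i}$ has
transcendence degree at least $s$ plus the generic rank of the Jacobian of $y$.

\begin{lemma}\label{lem:ax}
Under (G1), the $N$ coordinates of $\xi(x)=(x,h_1(x),\dots,h_R(x))$ are
algebraically independent over $\R$.
\end{lemma}
\begin{proof}
Choose $c$ so that the rows of $W_1$ together with $ce_1,\dots,ce_d$ are
independent over $\Q$. This excludes only countably many $c$. Suppose inductively
that the coordinates of $x,h_1,\dots,h_{l-1}$ are algebraically independent, and
put $y=2(cx,z_1,\dots,z_l)$. If $\rho_0^\top cx+\sum_j\rho_j^\top z_j$ is
constant for rational vectors $\rho_j$, then $c\rho_0+W_1^\top\rho_1=0$ and
$W_j^\top\rho_j=0$ for $j\ge2$. Hence every $\rho_j$ vanishes. The Jacobian of
$y$ has rank $d$, so Ax's theorem gives transcendence degree at least $2d+lm$.
Since $e^{2z}=(1+\tanh z)/(1-\tanh z)$, the field is generated by the $2d+lm$
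coordinates of $x,e^{2cx},h_1,\dots,h_l$. These are therefore algebraically
independent.
\end{proof}

\begin{theorem}[Spanning]\label{thm:span}
Consider the deep model.
\begin{itemize}
\item[(a)] If $\theta\in\Theta$ and $n\ge12N$, then $\gamma(\theta)>0$ for almost
every pool.
\item[(b)] If $\theta(\cdot):[0,\tau]\to\Theta$ is an analytic curve and
$n\ge24N$, then $\min_t\gamma(\theta(t))>0$ for almost every pool.
\item[(c)] If $\theta\in\Theta$ has no zero coordinate and $n\le P$, then the
$X_i(\theta)$ are linearly independent for almost every pool.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Step 1: formal inputs.}
Put $\Gamma_l=I-\diag(h_l)^2$, $\delta_R=\Gamma_Ra$ and
$\delta_l=\Gamma_lW_{l+1}^\top\delta_{l+1}$. The blocks of $\nabla r_\theta$ for
$W_l$, $b_l$ and $a$ are $\delta_lh_{l-1}^\top$, $\delta_l$ and $h_R$. Let a dot
denote the derivative in a direction $p=(\dot W_1,\dot b_1,\dots,\dot a)$. Then
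$\dot h_0=0$ and
\begin{equation}\label{eq:forward}
\dot z_l=\dot W_lh_{l-1}+\dot b_l+W_l\dot h_{l-1},\qquad
\dot h_l=\Gamma_l\dot z_l .
\end{equation}
Differentiating the recursion for $\delta_l$ gives, with $\circ$ the entrywise
product,
\[
\dot\delta_R=-2h_R\circ\dot z_R\circ\delta_R+\Gamma_R\dot a,\qquad
\dot\delta_l=-2h_l\circ\dot z_l\circ\delta_l
+\Gamma_l\dot W_{l+1}^\top\delta_{l+1}+\Gamma_lW_{l+1}^\top\dot\delta_{l+1}.
\]
With $\Pi_1=I$ and $\Pi_{l+1}=\Pi_l\Gamma_lW_{l+1}^\top$, it follows that
\begin{equation}\label{eq:backward}
\dot\delta_1=-2\sum_{l=1}^R\Pi_l(h_l\circ\dot z_l\circ\delta_l)
+(\text{terms depending on $\xi$ only through the }\Gamma_l).
\end{equation}
By these formulas and \eqref{eq:pairing}, the linear forms $p\mapsto\ip p{X_i}$
and $p\mapsto\ip p{[X_i,X_j]}$ have coefficients that are polynomials in the
vectors $\xi(x_i)$ and $\xi(x_i')$. We may evaluate these polynomials at
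arbitrary \emph{formal inputs} $\xi_i,\xi_i'\in\R^N$.

Suppose that a minor of the coefficient matrix is nonzero for some formal pool.
By Lemma~\ref{lem:ax}, applied to one input at a time, it is nonzero for some
actual pool. By analyticity it is then nonzero for almost every pool. For (a), it
thus suffices to find $12N$ formal comparisons whose forms have no common nonzero
kernel vector.

\emph{Step 2: at most $4N$ comparisons leave a kernel of dimension at most $4N$.}
In this step every second input is $\xi_i'=0$. Replace the $x$-part of each
$\xi_i$ by $tx_i$, and substitute $\dot W_1/t$ for $\dot W_1$. All $\dot z_l$ and
$\dot\delta_l$ are unchanged. The $W_1$-blocks of $X_i$ and $H_ip$ are multiplied
by $t$, and the other blocks are unchanged. So as $t\to\infty$,
\begin{equation}\label{eq:limit}
t^{-2}\ip p{[X_i,X_j]}\longrightarrow
\ip{x_i}{x_j}\Big(\ip{\dot\delta_1(\xi_j)}{\delta_1(\xi_i)}
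-\ip{\dot\delta_1(\xi_i)}{\delta_1(\xi_j)}\Big).
\end{equation}
Rank is lower semicontinuous, so it is enough to bound the common kernel of the
limiting forms.

Fix a generic $\xi^*\in\R^N$. Its coordinates avoid $0$ and $\pm1$, and
$\|x^*\|^2\ne2(x^*_s)^2$ for all $s$. Each $\delta_l^*=\delta_l(\xi^*)$ has at
most one zero entry. For $l=R$ this is (G2). For $l<R$, condition (G2) and
$m\ge2$ give every neuron a path of nonzero weights to the output, so its entry
of $\delta_l$ is a nonzero polynomial.

We use two kinds of formal inputs. For each $i\le m$, \emph{probe} $i$ equals
$\xi^*$, except that every coordinate of $h_1$ other than the $i$th is set to
$1$. It has $\delta_1=\delta^*_{1,i}e_i$. For each layer $l$ and each coordinate
$s$ of $h_{l-1}$, we take four \emph{tests}. They are obtained from $\xi^*$ by
multiplying all of $h_l$ by $\epsilon$ and the entry $h_{l-1,s}$ by $\epsilon'$,
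where $\epsilon,\epsilon'\in\{\pm1\}$. This gives $m+4(N-m)\le4N$ inputs. The
$x$-parts of a probe and a test are never orthogonal.

Sign changes do not affect any $\Gamma_l$, $\delta_l$ or $\Pi_l$. Substitute
\eqref{eq:forward} into \eqref{eq:backward}. Each term that depends on signs
contains one factor from some $h_{l'}$ and at most one factor from a strictly
lower layer. Hence the only term proportional to $\epsilon\epsilon'$ comes from
$h_l\circ\dot W_lh_{l-1}$, and
\[
\sum_{\epsilon,\epsilon'}\epsilon\epsilon'\,\dot\delta_1
=-8\,h^*_{l-1,s}\,\Pi_l\diag(h_l^*\circ\delta_l^*)\,\dot W_le_s .
\]
Let $p$ annihilate the limiting forms. For each probe, divide \eqref{eq:limit} by
$\ip{x_i}{x_j}$ and sum over the four tests with coefficients
$\epsilon\epsilon'$. The second inner product cancels because the tests share
$\delta_1$. We obtain
\[
\diag(\delta_1^*)\;\Pi_l\;\diag(h_l^*\circ\delta_l^*)\;\dot W_le_s=0 .
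\]
Each of the three square factors has corank at most one, using (G3) for $\Pi_l$.
So each of the $N-m$ columns $\dot W_le_s$ lies in a fixed subspace of dimension
at most three. Counting the biases and $\dot a$ as well, the kernel has dimension
at most $3(N-m)+Rm+m\le4N$.

\emph{Step 3: any $p\ne0$ is removed by two more comparisons.}
If the polynomial
\[
\ip p{\nabla r_\theta}=\dot a^\top h_R+\sum_ja_j(1-h_{R,j}^2)\dot z_{R,j}
\]
is not constant, one comparison suffices. Suppose it is constant. Since $\dot z_R$
does not involve $h_R$, we get $\dot a=0$, and $\dot z_{R,j}\equiv0$ whenever
$a_j\ne0$. Next, if $\dot z_{l,j}\equiv0$, compare coefficients of $h_{l-1}$ in
\eqref{eq:forward}. This shows that row $j$ of $(\dot W_l,\dot b_l)$ vanishes
and, for $l\ge2$, that $\dot z_{l-1,s}\equiv0$ whenever $(W_l)_{js}\ne0$.
Following paths of nonzero weights, we conclude that $p$ is supported on row $j$
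of $(W_R,b_R)$ for an index $j$ with $a_j=0$.

For such a $p$, every $\dot\delta_l$ vanishes, as does $\dot h_l$ for $l<R$. The
only nonzero entry of $\nabla^2r_\theta\,p$ is then the $a_j$ entry. It equals
$\psi=(1-h_{R,j}^2)\dot z_{R,j}$, a nonconstant polynomial. Take a first
comparison whose inputs have $h_{R,j}=1$ and $h_{R,j}=-1$, so that $H_1p=0$. Take
a second with $\psi(\xi_2)\ne\psi(\xi_2')$. By \eqref{eq:pairing},
$\ip p{[X_1,X_2]}=2(\psi(\xi_2)-\psi(\xi_2'))\ne0$.

\emph{Step 4: conclusion.}
Applying Step 3 at most $4N$ times after Step 2 gives a trivial kernel with at
most $4N+8N$ comparisons. This proves (a). If no $a_j$ vanishes, Step 3 shows
that the formal gradients alone span $\R^P$, which proves (c).

For (b), split the pool into two halves of size at least $12N$. For almost every
first half, the spanning property holds at $\theta(0)$. A minor that is nonzero
there is an analytic function of $t$, so it vanishes at only finitely many times
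in $[0,\tau]$. By (a), almost every second half spans at each of those times. The
set of pools with $\min_t\gamma(\theta(t))>0$ is open, so Fubini's theorem
completes the proof.
\end{proof}

\subsection{A polynomial bound for one hidden layer}

We use the matrix Chernoff bound \cite[Theorem~1.1]{Tro12} in the following form.
Suppose that independent positive semidefinite $s\times s$ matrices have norm at
most $b$ and that their expectations sum to at least $\mu I$. Then their sum is
at least $(\mu/2)I$ with probability at least $1-se^{-\mu/(8b)}$.

\begin{lemma}\label{lem:shallow}
In the shallow model, fix a $\kappa$-separated $\theta$ and $\zeta\in(0,1)$.
There is a constant $C_\kappa$, depending only on $\kappa$, such that if
$n\ge C_\kappa(m+d)\log((m+d)/\zeta)$, then with probability at least $1-\zeta$,
\[
\gamma(\theta)\ge m^{-2}\min_{i\ne j}|\ip{x_i}{x_j}| .
\]
\end{lemma}
\begin{proof}
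Let $g=\tanh'$ and $p=(p_1,\dots,p_m)$. Define $n\times m$ matrices by
$Y_{il}=g(\omega_l^\top x_i)$ and $Z_{il}=g'(\omega_l^\top x_i)\,p_l^\top x_i$. By
\eqref{eq:pairing},
\[
\ip p{[X_i,X_j]}=m^{-2}\ip{x_i}{x_j}\,\Omega_{ij},\qquad
\Omega=YZ^\top-ZY^\top .
\]
The diagonal of $\Omega$ is zero, so it suffices to show $\|\Omega\|_F\ge\|p\|$.
For each neuron $l$, set
\[
\phi_l(x)=\big(g(\omega_1^\top x),\dots,g(\omega_m^\top x),\,
g'(\omega_l^\top x)\,x\big)\in\R^{m+d}.
\]
Suppose that
\begin{equation}\label{eq:gram}
\sum_i\phi_l(x_i)\phi_l(x_i)^\top\succeq I\qquad\text{for every }l .
\end{equation}
Then $Y^\top Y\succeq I$, and column $l$ of $Z$ is at distance at least $\|p_l\|$
from the column space of $Y$. If $\Pi$ projects onto the orthogonal complement of
that space, then
$\|\Omega\|_F\ge\|\Pi ZY^\top\|_F\ge\|\Pi Z\|_F\ge\|p\|$. It remains to prove
\eqref{eq:gram}, which is a condition in dimension $m+d$ rather than $md$.

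We claim that $\mathbb E\,\phi_l\phi_l^\top\succeq c_\kappa I$ for some
$c_\kappa>0$. Let $\bar\omega_s=\omega_s/\|\omega_s\|$. Write a coefficient
vector as $(c,\;b\bar\omega_l+b'e)$, where $e\perp\omega_l$ is a unit vector. Its
inner product with $\phi_l(x)$ is $\sum_{s=0}^mG_s$, where
\[
G_0=b'g'(\omega_l^\top x)\,e^\top x,\qquad
G_s=c_sg(\omega_s^\top x)+\mathbf 1\{s=l\}\,b\,g'(\omega_l^\top x)\,
\bar\omega_l^\top x\quad(s\ge1).
\]
Let $\mathsf h_r$ be the orthonormal Hermite polynomials. The degree-$r$
components of the $G_s$ are multiples of the unit vectors
$\mathsf h_{r-1}(\bar\omega_l^\top x)\,e^\top x$ and
$\mathsf h_r(\bar\omega_s^\top x)$. With $\mu=\frac12m^{-1/\kappa}$, their
pairwise inner products are at most $\sqrt r\mu^{r-1}$ in absolute value. For
$r\ge r_0=\lceil\kappa\rceil+1$ we have $m\sqrt r\mu^{r-1}\le\frac12$. Apply
Gershgorin's theorem in each such degree to get
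\[
\mathbb E\Big(\sum_sG_s\Big)^2\ge\frac12\sum_s\mathbb E\big(G_s^{\ge r_0}\big)^2,
\]
where $G^{\ge r_0}$ is the part of $G$ of degree at least $r_0$. A function $G_s$
with nonzero coefficients is nonzero and tends to zero along the direction of its
neuron, so it is not a polynomial. Each term on the right is therefore a positive
definite form in its one or two coefficients. That form depends only on the norm
of the neuron, and it does so continuously. Compactness of $[1/\kappa,\kappa]$
proves the claim.

Finally, $\|\phi_l(x)\|^2\le m+\|x\|^2$. By Gaussian tail bounds, restricting to
the event $\|x\|^2\le C'_\kappa(m+d)$ keeps the second moment above
$(c_\kappa/2)I$. The matrix Chernoff bound for the restricted summands, with a
union bound over $l$, gives \eqref{eq:gram}.
\end{proof}

\subsection{The landscape of dataweighting}

A map is \emph{open at} a point if it sends each neighborhood of that point onto
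a neighborhood of its image. We use the second-order open mapping theorem
\cite[Theorem~20.3]{AS04}. Let $E$ be a smooth map between Euclidean spaces whose
derivative at $v$ has corank $s$. Suppose that, for each nonzero $p$ orthogonal
to the image of $DE(v)$, the form $\ip p{D^2E(v)}$ is negative definite on an
$s$-dimensional subspace of $\ker DE(v)$. Then $E$ is open at $v$.

\begin{theorem}[No spurious minima]\label{thm:landscape}
Suppose $\gamma(\theta_0)>0$. There are $T_0$ and $\rho>0$, depending only on the
logits and $\theta_0$, with the following property. Let $T\ge T_0$, $\eta>0$ and
$w\ge0$ satisfy
\[
\eta\|w_t\|_\infty\le\rho\quad(t<T_0),\qquad
\eta\|\nabla^2L^{w_t}(\theta_t)\|<1\quad(T_0\le t<T).
\]
\begin{itemize}
\item[(a)] For any $L'$, if $w$ is a local minimum of \eqref{eq:problem}, then
$\theta_T$ is a local minimum of $L'$ on $\R^P$.
\item[(b)] If $L'$ is $C^2$, $w>0$, $\nabla F(w)=0$ and $\nabla^2F(w)\succeq0$,
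then $\nabla L'(\theta_T)=0$.
\end{itemize}
\end{theorem}
\begin{proof}
All fields without an argument are evaluated at $\theta_0$. Choose an integer $M$
with $2\max_i\|H_iX_i\|/M\le\gamma/(2n)$, and put $T_0=8MP$. For
$v\in\R^{nT_0}$, let $E(v)$ be the result of the $T_0$ steps
$\theta_{t+1}=\theta_t+X_{v_t}(\theta_t)$. Its Taylor expansion is
\[
E(v)=\theta_0+\sum_tX_{v_t}+Q(v)+O(\|v\|^3),\qquad
Q(v)=\sum_{s<t}H_{v_t}X_{v_s}.
\]

Let $p$ be a unit vector orthogonal to every $X_i$. By antisymmetry, there are
$i,j$ with $\ip p{[X_i,X_j]}\le-\gamma/n$. Consider the loop that uses each of
$e_i/M$, $e_j/M$, $-e_i/M$, $-e_j/M$ in turn for $M$ steps. Direct summation
gives
\[
Q(\text{loop})=[X_i,X_j]-\frac{H_iX_i+H_jX_j}M,\qquad\text{so}\qquad
\ip p{Q(\text{loop})}\le-\frac\gamma{2n}.
\]
Concatenate $2P$ copies of the loop with amplitudes $c_1,\dots,c_{2P}$. Each copy
sums to zero, so the cross terms vanish and $Q=\|c\|^2Q(\text{loop})$. Thus
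$\ip p{D^2E(0)}$ is negative definite on a subspace of dimension $2P$.

There is a $\rho>0$ such that the same is true of $\ip p{D^2E(v)}$ for all
$\|v\|_\infty\le\rho$ and all unit $p$ orthogonal to the image of $DE(v)$.
Otherwise, take counterexamples with $v_r\to0$ and $p_r\to p$. Then $p$ is
orthogonal to every $X_i$, and by continuity the subspace constructed for $p$
works for all large $r$, a contradiction. Since $\ker DE(v)$ has codimension at
most $P$, the form is negative definite on a $P$-dimensional subspace of this
kernel. Therefore $E$ is open at every such $v$.

Now let $v_t=\eta u_t$ for $t<T_0$, where $u$ is the vector of net weights of $w$.
Since $0<\alpha_i^\pm<1$, we have $\|v\|_\infty\le\rho$. Every $v'$ near $v$
arises from nonnegative weights near $w$. Indeed, proceed in order of $t$ and
correct each net weight in \eqref{eq:control} by slightly increasing one of
$w^\pm_{t,i}$. Keep the later weights fixed. The map
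$\Phi:\theta_{T_0}\mapsto\theta_T$ is a local diffeomorphism, because each
$I-\eta\nabla^2L^{w_t}(\theta_t)$ is invertible. Hence $\A$, restricted to the
nonnegative orthant, is open at $w$. This proves (a).

For (b), the map from the first $T_0$ steps of weights to $v$ is a submersion.
Its derivative in $w^+$ is triangular with diagonal entries $\eta\alpha_i^+>0$.
So $L'\circ\Phi\circ E$ has zero gradient and a positive semidefinite Hessian at
$v$. The vector $p=D\Phi^\top\nabla L'(\theta_T)$ is then orthogonal to the image
of $DE(v)$, and on $\ker DE(v)$ this Hessian equals $\ip p{D^2E(v)}$. That form
has a negative direction unless $p=0$. Hence $\nabla L'(\theta_T)=0$.
\end{proof}

\subsection{Convergence of segmented metagradient descent}

Let $L'$ be $C^2$ and $B\ge\max(2,n,P)$. Call $\theta$ \emph{$B$-regular} if
$\gamma(\theta)\ge1/B$ and, on the closed unit ball around $\theta$,
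\begin{itemize}
\item the first three derivatives of each $f_i$ and the first two derivatives of
$L'$ have norm at most $B$;
\item $\alpha_i^\pm\ge1/B$ for every $i$.
\end{itemize}

\begin{theorem}[Convergence]\label{thm:converge}
There is an absolute constant $C$ such that the following holds for every integer
$M\ge B^C$. Suppose that the direct-training iterates
$\theta^\circ_0,\dots,\theta^\circ_{K-1}$ are $B$-regular. Let
$0<\varepsilon\le1/M$ and $I\ge2M^4(K+\log(2K/\varepsilon))$. Then the algorithm
of Section~\ref{sec:algorithm} keeps all weights in $[\frac14,2B]$ and satisfies
\[
\|\theta^{(j)}-\theta_j^\circ\|\le\varepsilon\qquad\text{for all }j\le K .
\]
\end{theorem}
\begin{proof}
In this proof, the constants in $O(\cdot)$ are bounded by a fixed power of $B$
and do not depend on $M$. We take $C$ large enough that $\sqrt M$ dominates all
of them. Consider one segment, starting at a point $\bar\theta$ within $1/M$ of a
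$B$-regular point. Since $\gamma$ is $O(1)$-Lipschitz there,
$\gamma(\bar\theta)\ge1/(2B)$. Write $A(w)=\A(w,\bar\theta,k)$. Let $w^0$ be the
initial weights and let $\mathcal W$ be the Euclidean ball of radius $\frac14$
around $w^0$.

\emph{Step 1: upper bounds.}
The entries of $w^0$ lie in $[\frac12,\frac32B]$, so all weights in $\mathcal W$
lie in $[\frac14,2B]$. Each training step moves $O(\eta)$ and has Jacobian
$I+O(\eta)$. Since $k\eta=O(1/M)$, the segment stays within $O(1/M)$ of
$\bar\theta$, and products of step Jacobians are $I+O(1/M)$. Thus each first
partial derivative of an iterate with respect to a weight is $O(\eta)$. A second
partial derivative obeys the same linear recursion, with a forcing term
$O(\eta^2)$ at no more than two steps and $O(\eta^3)$ at the others. It is
therefore $O(\eta^2)$. There are $O(M)$ weights, so on $\mathcal W$,
\begin{equation}\label{eq:upper}
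\|DA\|=O(M^{-3/2}),\qquad\|D^2A\|=O(M^{-3}).
\end{equation}
With weights $w^0$, the segment is Euler's method for a path that flows out and
back along each $X_i$. That path returns exactly to $\bar\theta$, so
\begin{equation}\label{eq:return}
\|A(w^0)-\bar\theta\|=O(k\eta^2)=O(M^{-3}).
\end{equation}

\emph{Step 2: the derivative is surjective.}
Let $E(u)$ be the endpoint as a function of the net weights. At the initial net
weights, put $U_t=\eta\sum_{s<t}u_s$. Then $U_k=0$, and $U_t=\tau_te_i$ in block
$i$. Evaluating fields at $\bar\theta$, we have
$\theta_t=\bar\theta+X_{U_t}+O(M^{-2})$. Hence, for $t$ in block $i$,
\begin{align*}
\frac{\partial E}{\partial u_{t,l}}
&=\eta\,(I+\eta H_{u_{k-1}}(\theta_{k-1}))\cdots
(I+\eta H_{u_{t+1}}(\theta_{t+1}))\,X_l(\theta_t)\\
&=\eta\big(I-H_{U_t}+O(M^{-2})\big)\big(X_l+H_lX_{U_t}+O(M^{-2})\big)\\
&=\eta\big(X_l+\tau_t[X_i,X_l]+O(M^{-2})\big).
\end{align*}
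In the first half of a block, $\tau_t$ takes the values $r/M^2$ for
$r=0,\dots,M-1$. For an absolute $c>0$ and all real $y,y'$,
\[
\sum_{r=0}^{M-1}\Big(y+\frac r{M^2}\,y'\Big)^2
\ge c^2M\Big(y^2+\frac{y'^2}{M^2}\Big).
\]
Apply this with $y=\ip p{X_l}$ and $y'=\ip p{[X_i,X_l]}$, and sum over $i$ and
$l$. For every unit $p$,
\[
\|DE^\top p\|\ge\eta\sqrt M\,\big(c\,\gamma(\bar\theta)/M-O(M^{-2})\big).
\]
By \eqref{eq:control}, the derivative of $u$ with respect to $w^+$ is a diagonal
matrix with entries at least $1/B$, plus a matrix with entries $O(\eta)$. The
second matrix has norm $O(1/M)$, so the least singular value of the sum is at
least $1/(2B)$. Also, by \eqref{eq:upper}, $DA$ varies by only $O(M^{-3})$ over
$\mathcal W$. We conclude that on $\mathcal W$,
\begin{equation}\label{eq:lower}
\|DA^\top p\|\ge\mu\|p\|\quad\text{for all }p,\qquad
\text{where }1/\mu=O(M^{5/2}).
\end{equation}

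\emph{Step 3: linear convergence within a segment.}
On the unit ball around the regular point, the Hessian of
$\Psi(\theta)=\lambda L'(\theta)+\frac12\|\theta-\bar\theta\|^2$ lies between
$\frac12I$ and $\frac32I$. The map $\theta\mapsto\bar\theta-\lambda\nabla
L'(\theta)$ is a contraction of this ball. Its fixed point $\pi(\bar\theta)$
minimizes $\Psi$ there and is within $\lambda B$ of $\bar\theta$. Put
$G(w)=\Psi(A(w))-\Psi(\pi(\bar\theta))$. By strong convexity and
\eqref{eq:upper}--\eqref{eq:lower}, on $\mathcal W$ we have
\[
\|A(w)-\pi(\bar\theta)\|\le2\sqrt G,\qquad
\mu\sqrt G\le\|\nabla G\|\le O(M^{-3/2})\sqrt G,\qquad
\|\nabla^2G\|=O(M^{-3})\le1/\nu,
\]
and $\sqrt{G(w^0)}=O(M^{-3})$.

Let $w^r$ be the outer iterates and $G_r=G(w^r)$. Suppose inductively that
$\|w^r-w^0\|\le\frac18$ and $G_r\le G_0$. The next step has length
$O(M^{-5/2})\le\frac18$, so it stays in $\mathcal W$ and is not clipped.
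Therefore $G_{r+1}\le G_r-\frac\nu2\|\nabla G(w^r)\|^2$, which gives
\[
\sqrt{G_r}-\sqrt{G_{r+1}}\ge\frac\mu4\|w^{r+1}-w^r\|,\qquad
G_{r+1}\le\Big(1-\frac{\nu\mu^2}2\Big)G_r\le(1-M^{-4})G_r .
\]
By the first inequality, the total path length is at most
$4\sqrt{G_0}/\mu=O(M^{-1/2})\le\frac18$. This closes the induction. By the second
inequality and $G_0\le1$, the segment ends within distance
$2e^{-I/(2M^4)}\le\varepsilon e^{-K}/K$ of $\pi(\bar\theta)$.

\emph{Step 4: accumulation over segments.}
We have $\theta^\circ_{j+1}=\pi(\theta_j^\circ)$, and $\pi$ is Lipschitz with
constant $(1-\lambda B)^{-1}\le2$. The errors
$e_j=\|\theta^{(j)}-\theta_j^\circ\|$ thus satisfy $e_0=0$ and
$e_{j+1}\le2e_j+\varepsilon e^{-K}/K$, as long as $e_j\le1/M$. By induction,
$e_j\le2^j\varepsilon e^{-K}\le\varepsilon$ for all $j\le K$.
\end{proof}

Direct training decreases $L'$ by at least
$\frac\lambda2\|\nabla L'(\theta^\circ_{j+1})\|^2$ in each step. If $L'\ge0$, the
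algorithm therefore passes within $\varepsilon$ of a point where
$\|\nabla L'\|^2\le2M^3L'(\theta_0)/K$. We now verify regularity in our two
models.

\begin{corollary}[Any depth]\label{cor:deep}
In the deep model, let $n\ge24N$ and let $L'$ be real-analytic on $\R^P$. For
almost every $\theta_0$, the following holds. Suppose that the gradient flow
$\theta(t)$ of $L'$ from $\theta_0$ exists on $[0,\tau]$. Then for almost every
pool, all $q_i\in(0,1)$ and every $\varepsilon>0$, the algorithm with $M$ large,
$K=\lfloor\tau/\lambda\rfloor$, and $I$ large in terms of $M$ satisfies
$\max_{j\le K}\|\theta^{(j)}-\theta(j\lambda)\|\le\varepsilon$.
\end{corollary}
\begin{proof}
The initial points whose trajectories meet a given submanifold of codimension at
least two form a smooth image of a manifold of dimension at most $P-1$. They
therefore have measure zero. So for almost every $\theta_0$, the trajectory is an
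analytic curve in $\Theta$. By Theorem~\ref{thm:span}(b) and compactness, for
almost every pool some neighborhood of this curve consists of $B$-regular points,
with $B$ finite. The iterates \eqref{eq:direct} are the implicit Euler scheme for
the flow, and they converge to it uniformly as $M\to\infty$. Now apply
Theorem~\ref{thm:converge} with accuracy $1/M$.
\end{proof}

\begin{corollary}[Polynomial time]\label{cor:shallow}
In the shallow model, fix $\theta_0$ and $L'$ before drawing the inputs. Let
$q_i\in[q,1-q]$ with $q>0$, let $\beta\ge1$ and $\zeta\in(0,1)$, and let
$M\ge(nmd\beta/(q\zeta))^{C'}$, where $C'$ is an absolute constant. Suppose that
$\theta_0^\circ,\dots,\theta^\circ_{K-1}$ are $\kappa$-separated and that the
first two derivatives of $L'$ are bounded by $\beta$ within unit distance of
them. If
\[
n\ge C_\kappa(m+d)\log\frac{3(m+d)K}\zeta,
\]
then the conclusion of Theorem~\ref{thm:converge} holds with probability at least
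$1-\zeta$. The algorithm uses $O(KM^4(K+\log(K/\varepsilon)))$ metagradients,
each through $2nM$ training steps.
\end{corollary}
\begin{proof}
The points $\theta_j^\circ$ do not depend on the inputs. Apply
Lemma~\ref{lem:shallow} to each with failure probability $\zeta/(3K)$. For
$d\ge2$ we have $\mathbb P(|\ip{x_i}{x_j}|\le t)\le t$. So all these inner
products exceed $\zeta/(3n^2)$ in absolute value, except with probability
$\zeta/3$. By Markov's inequality, $\max_i\|x_i\|^2\le3nd/\zeta$, except with
probability $\zeta/3$. Finally, $|f_i|\le1$ gives $\alpha_i^\pm\ge q/4$. Hence
every $\theta_j^\circ$ with $j<K$ is $B$-regular, with $B$ a fixed power of
$nmd\beta/(q\zeta)$.
\end{proof}

Here is an example in which the hypothesis on the path holds and every neuron
moves a constant distance. Draw the neurons of $\theta_0$ and of a second network
$\theta^\dagger$ independently from $\mathcal N(0,I_d/d)$, with
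$m\le d^{\kappa/3}$. Let $L'=\frac12\|\theta-\theta^\dagger\|^2$. Then
$\theta_j^\circ-\theta^\dagger=(1+\lambda)^{-j}(\theta_0-\theta^\dagger)$. With
high probability the $2m$ neurons are orthonormal up to entrywise error
$O_\kappa(\sqrt{\log d/d})$. For large $d$, the entire line segment from
$\theta_0$ to $\theta^\dagger$ is then $\kappa$-separated. So the algorithm
reaches the global optimum to any inverse-polynomial accuracy in polynomial time.

\subsection{Single-step metagradients}

Let $J(\theta)$ be the matrix with rows $X_i(\theta)^\top$, and put
$y(\theta)=J(\theta)\nabla L'(\theta)$. Up to the factor $\eta$, this is the
one-step metagradient with respect to the net weights at $u=0$. Call a sequence
\emph{$c$-greedy} if, for all $t$,
\[
\theta_{t+1}-\theta_t\in\spn\{X_i(\theta_t)\},\qquad
L'(\theta_t)-L'(\theta_{t+1})\ge c\,\|\theta_{t+1}-\theta_t\|\,\|y(\theta_t)\| .
\]
This covers exact solution of the one-step weighting problem near a nondegenerate
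minimum, with any damping $\lambda\in(0,\infty]$. To see this, suppose
$\mu I\preceq\nabla^2L'\preceq\beta I$ there, and let the step $\Delta$ minimize
$L'(\theta_t+\Delta)+\|\Delta\|^2/(2\lambda)$ locally over the span. Then $L'$
decreases by at least $\frac12(\mu+1/\lambda)\|\Delta\|^2$, while
$\|y\|\le\|J\|(\beta+1/\lambda)\|\Delta\|$.

\begin{theorem}[Single steps stall]\label{thm:single}
Let $\theta^\dagger$ be a local minimum of a $C^3$ objective $L'$, with Hessian
$\Lambda\succ0$. Suppose that $J=J(\theta^\dagger)$ has rank $n$. For each $c>0$
there are $r,C>0$ such that every $c$-greedy sequence in the ball of radius $r$
around $\theta^\dagger$ satisfies, for all $t$,
\[
L'(\theta_t)-L'(\theta^\dagger)\ge
\frac12\min_{U\in\R^n}\big\|\Lambda^{1/2}(\theta_0-\theta^\dagger-J^\top U)\big\|^2
-C\|\theta_0-\theta^\dagger\|^3 .
\]
\end{theorem}
\begin{proof}
Assume $L'(\theta^\dagger)=0$ and put $\epsilon=\|\theta_0-\theta^\dagger\|$. For
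small $r$, the loss is comparable to the squared distance from $\theta^\dagger$.
It never increases, so all iterates are within $O(\epsilon)$ of $\theta^\dagger$.
Put $S=J\Lambda J^\top\succ0$ and
\[
V(\theta)=L'(\theta)-\tfrac12\,y(\theta)^\top S^{-1}y(\theta)\le L'(\theta).
\]
Write one step as $J(\theta_t)^\top U$, and let $y=y(\theta_t)$. Taylor expansion
gives
\[
L'(\theta_{t+1})-L'(\theta_t)=y^\top U+\tfrac12U^\top SU+O(\epsilon\|U\|^2),
\qquad y(\theta_{t+1})=y+SU+O(\epsilon\|U\|).
\]
The first expression is nonpositive, so $\|U\|=O(\|y\|)$. The leading terms
cancel in the change of $V$, leaving
\[
|V(\theta_{t+1})-V(\theta_t)|=O(\epsilon\|U\|\|y\|)
\le O(\epsilon)\big(L'(\theta_t)-L'(\theta_{t+1})\big),
\]
where the last inequality uses the greedy condition. Summing over steps gives
$L'(\theta_t)\ge V(\theta_t)\ge V(\theta_0)-O(\epsilon^3)$. With
$e=\theta_0-\theta^\dagger$,
\[
V(\theta_0)=\tfrac12e^\top\big(\Lambda-\Lambda J^\top S^{-1}J\Lambda\big)e
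+O(\epsilon^3),
\]
and this quadratic form is the stated minimum.
\end{proof}

\paragraph{Connection to the informal statements.}
Informal Theorem~\ref{inf:landscape} combines Theorems~\ref{thm:span}(a)
and~\ref{thm:landscape}. Informal Theorem~\ref{inf:converge} consists of
Corollaries~\ref{cor:deep} and~\ref{cor:shallow}. For Informal
Theorem~\ref{inf:single}, draw $\Lambda^{1/2}(\theta_0-\theta^\dagger)$ uniformly
from a small sphere. The minimum in Theorem~\ref{thm:single} removes the
projection onto a fixed $n$-dimensional subspace. In expectation it therefore
retains a $1-n/P$ fraction of the initial excess loss, up to a term that vanishes
with the radius.

The positive and negative results apply to the same instances. In the deep model,
let $12N\le n\le P$, and let $\theta^\dagger\in\Theta$ be a nondegenerate local
minimum with no zero coordinate. By Theorem~\ref{thm:span}(a) and (c), almost
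every pool has $\gamma(\theta^\dagger)>0$ and a Jacobian of rank $n$. A
neighborhood of $\theta^\dagger$ is then $B$-regular for some $B$, and direct
training from any close enough point stays in it and converges to
$\theta^\dagger$. By Theorem~\ref{thm:converge}, long segments drive the excess
loss arbitrarily close to zero. By Theorem~\ref{thm:single}, greedy single steps
leave almost all of it, on average, when $n\ll P$.

\end{document}
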